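# Accelerating Primal-Dual Algorithms by Scalar Correction Steps Requires Backward Steps: A Sharp Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual algorithm for a saddle-point problem can be split into a prediction step, which produces a direction, and a correction step, which moves along it. We fix the parameters of the prediction step and let each correction be a scalar combination of all directions computed so far. The coefficients may be unbounded and may be chosen adaptively. We prove that if the negative coefficients used in $N$ iterations have total size at most $\nu$, then the residual is $\Omega(1/(\sqrt N+\nu))$ on a bilinear problem that depends on $N$ and $\nu$ but not on the correction rule. Hence no combination of nonnegative inertia, long steps and memory improves the worst-case order $1/\sqrt N$, and the order $1/N$ requires $\nu=\Omega(N)$. When the prediction is a proximal point step and $\nu\le N$, the bound is attained up to a constant factor. For the proximal point algorithm on general monotone operators, it also survives arbitrary postprocessing by a deterministic method. A more general form of the bound covers extragradient-type terms. The proofs rest on a logarithmic inequality for the independence polynomials of weighted interval graphs.

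**Key words.** saddle-point problem, primal-dual method, proximal point algorithm, inertial method, acceleration, lower complexity bound

**AMS subject classifications.** 90C25, 90C60, 65K10, 47H05, 30C10

## 1. Introduction

This paper concerns the saddle-point problem

$$
\min_y\max_x\ \Phi(x,y):=g(y)+y^TAx-f(x), \tag{1.1}
$$

where $f$ and $g$ are closed proper convex functions on Euclidean spaces and a saddle point is assumed to exist. Total variation image restoration is a standard source of such problems [4, 12]. Write $u=(x,y)$, fix $\tau,\sigma>0$ and $\theta,\kappa\in\mathbb R$ with $\kappa^2\tau\sigma\|A\|^2<1$, and set

$$
M=\begin{pmatrix}\frac1\tau I&A^T\\ \theta A&\frac1\sigma I\end{pmatrix},\qquad
W=\begin{pmatrix}\frac1\tau I&\kappa A^T\\ \kappa A&\frac1\sigma I\end{pmatrix}.
$$

We study the following scheme.

> **The primal-dual scheme with a general correction step.**
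>
> *Prediction step.* From $u^k$ compute
> $$
> \begin{aligned}
> \tilde x^k&=\operatorname{prox}_{\tau f}(x^k+\tau A^Ty^k),\\
> \tilde y^k&=\operatorname{prox}_{\sigma g}\big(y^k-\sigma A(\tilde x^k+\theta(\tilde x^k-x^k))\big),\\
> d^k&=W^{-1}M(u^k-\tilde u^k).
> \end{aligned}\tag{1.2}
> $$
>
> *Correction step.* Choose real numbers $\lambda_{k0},\dots,\lambda_{kk}$ and set
> $$
> u^{k+1}=u^k-\sum_{j=0}^k\lambda_{kj}d^j. \tag{1.3}
> $$

We call $\|d^k\|$ the *residual*. It vanishes at saddle points, and $d^k=0$ implies that $\tilde u^k$ is one. A term with $\lambda_{kj}<0$ is called a *backward step*.

He and Yuan [12] introduced the prediction-correction view of these algorithms. Their four methods use only a positive $\lambda_{kk}$, with $\kappa=0$ or $\kappa=\theta=1$. They proved that corrections enlarge the admissible parameter range, and they observed faster convergence in experiments. This raises the question of which corrections can improve the *order* of convergence. Some relevant results follow, with $R$ denoting the initial distance to a solution.

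- For $\theta=\kappa=1$, the prediction is a step of the proximal point algorithm (PPA) in the $M$-norm [12]. The choice $u^{k+1}=u^k-d^k$ is the method of Chambolle and Pock [4]. Its residual in that norm is at most $R/\sqrt{N+1}$ [3], and the exact constant for PPA is known [9].
- Halpern's iteration [11] has residual at most $R/(N+1)$ [14, 15], which is optimal [18]. When written as (1.3), it takes backward steps of total size about $N$.
- In convex minimization, acceleration needs no backward steps. Nonnegative inertia accelerates PPA [10], and long steps alone accelerate gradient descent [1]. See [16] for a recent limitation in that setting.
- Inertial methods for monotone inclusions and for (1.1) have been studied extensively, for example in [2, 5]. Particular inertial rules are known to fail on rotations [14, 19]. Negative momentum and negative step sizes are known to help gradient descent-ascent [6, 21].
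- The closest lower bounds are those of Golowich et al. [7, 8], who obtained $\Omega(1/\sqrt N)$ for stationary linear methods with fixed memory. These do not cover arbitrary time-varying coefficients, adaptive choices or growing memory.

Our main result determines how much backward stepping a given rate requires. In the proximal point setting, if the backward steps have total size at most $\nu$, then on a suitable linear problem

$$
\min_{k\le N}\|d^k\|\ \ge\ \frac{R}{10\sqrt{N+1}+44\,\nu}. \tag{1.4}
$$

Nothing is assumed about the positive coefficients, and the iterates need not be bounded or Fejér monotone. In detail, we prove the following.

1. The bound (1.4) holds on one problem, depending on $N$ and $\nu$, for all such corrections at once. It extends to corrections containing differences $d^j-d^{j-1}$, whose weighted total size enters only through its square root (Theorem 4.1).
2. For every $\nu\le N$, the bound is sharp up to an absolute constant (Theorem 4.2).
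3. Over all monotone operators, a deterministic method gains at most a constant factor by returning an arbitrary function of the data it has collected (Theorem 4.4).
4. A lower bound of the same order holds on bilinear instances of (1.1), for every fixed choice of $\tau,\sigma,\theta,\kappa$ (Theorem 5.1).

Representing a method by polynomials and a problem by a spectral measure is classical [17]. The new ingredient is Theorem 3.3, which converts the signs of the coefficients into a lower bound for these polynomials.

Section 2 sets up the notation, and section 3 proves the polynomial inequalities. Sections 4 and 5 treat PPA and the saddle-point problem, respectively. Section 6 applies the results to familiar classes of methods, and section 7 concludes.

## 2. Preliminaries

### 2.1. The PPA structure of (1.2)

The saddle points of (1.1) are the zeros of the maximal monotone operator

$$
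T(u)=\big(\partial f(x)-A^Ty,\ \partial g(y)+Ax\big).
$$

The optimality conditions of the two proximal steps give, as in [12, Lemma 2.2],

$$
Wd^k=M(u^k-\tilde u^k)\in T(\tilde u^k). \tag{2.1}
$$

If $\theta=\kappa=1$, then $d^k=u^k-Ju^k$, where $J=(M+T)^{-1}M$ is firmly nonexpansive in the $M$-norm.

By the *proximal point setting* we mean (1.3) with $d^k=u^k-Ju^k$, where $J$ is any firmly nonexpansive map of a Euclidean space that has a fixed point $u^*$. These maps are the resolvents of maximal monotone operators. Equivalently, $J=(I+S)/2$ with $S$ nonexpansive. We use two known estimates. The first is [3]

$$
\|J^Nu^0-J^{N+1}u^0\|\le\frac{\|u^0-u^*\|}{\sqrt{N+1}}. \tag{2.2}
$$

The second [15] is that Halpern's iteration $u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}Su^k$ satisfies

$$
\|d^k\|\le\frac{\|u^0-u^*\|}{k+1}. \tag{2.3}
$$

### 2.2. The budget of a correction

Let $\lambda=(\lambda_{kj})_{0\le j\le k<N}$ and $s_k=\sum_j|\lambda_{kj}|$.

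**Definition 2.1.** The array $\lambda$ has *budget* $(\nu,\Lambda)$ if there are $\alpha_{kj},\beta_{kj}\ge0$ and $\gamma_{kj}\in\mathbb R$ such that, for each $k$ and identically in $z_0,\dots,z_k$,

$$
\sum_{j=0}^k\lambda_{kj}z_j=\sum_{j=0}^k(\alpha_{kj}-\beta_{kj})z_j+\sum_{j=1}^k\gamma_{kj}(z_j-z_{j-1}), \tag{2.4}
$$

and

$$
\sum_{k,j}\beta_{kj}\le\nu,\qquad \sum_{k,j}|\gamma_{kj}|\,s_{j-1}\le\Lambda .
$$

An array whose negative entries have total size at most $\nu$ has budget $(\nu,0)$. The parameter $\Lambda$ gives better bounds when each backward step is paired with a nearby forward step, as in the extragradient method.

An adaptive or randomized rule produces some array in each run. Theorems 4.1 and 5.1 hold for all arrays with a given budget, so they apply to every run that respects this budget.

### 2.3. The polynomials of a correction

Suppose that $d^k=Du^k$ for a matrix $D$. Then $u^k=P_k(-D)u^0$, where

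$$
P_0=1,\qquad P_{k+1}(w)=P_k(w)+w\sum_{j=0}^k\lambda_{kj}P_j(w). \tag{2.5}
$$

The degree of $P_k$ is at most $k$. Give each integer interval $[j,l]\subseteq[0,k-1]$ the weight $\lambda_{lj}w$. Then $P_k$ is the sum, over all families of pairwise disjoint intervals, of the products of their weights. It is therefore the weighted independence polynomial of an interval graph.

If only the $\lambda_{kk}$ are nonzero, then $|P_k(\mathrm i\xi)|\ge1$ for all real $\xi$. Memory destroys this property, even for nonnegative coefficients. For example, $\lambda_{kk}=1$ and $\lambda_{30}=c$ give $P_4=(1+w)^4+cw$, which vanishes at $\mathrm i\tan(3\pi/8)$ for a suitable $c>0$. We show next that the property survives in logarithmic mean.

## 3. Inequalities for the polynomials of a correction

### 3.1. Nonnegative coefficients

Define

$$
\mathcal E=\{a+\mathrm ib:\ a\ge1,\ b^2\le a(a-1)\}.
$$

**Lemma 3.1.** *Let $\alpha_{kj}\ge0$, $Q_0=1$ and $Q_{k+1}=Q_k+w\sum_{j\le k}\alpha_{kj}Q_j$. Then, for all $k$, $\varepsilon>0$ and $\zeta\in\mathcal E$,*

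$$
|Q_k(\varepsilon\zeta)|\le Q_k(\varepsilon)^{\operatorname{Re}\zeta}.
$$

*Proof.* Absorbing $\varepsilon$ into the coefficients, we take $\varepsilon=1$. Write $\zeta=a+\mathrm ib$. By continuity we may assume $b\ne0$. With $h=|b|/a$ we have $0<h^2\le1-1/a$.

Interpolate $Q_0,\dots,Q_N$ linearly to obtain $Q_t$ for $t\in[0,N]$. Put $z_t=Q_t(\zeta)$ and $q_t=Q_t(1)$. The function $q_t$ is nondecreasing, and $q_0=z_0=1$. Suppose that

$$
m:=\max_{0\le t\le N}|z_t|/q_t^a>1 .
$$

Let $t$ be the first maximizer, with $t\in(k,k+1]$. Some $\alpha_{kj}$ is positive, since otherwise the ratio would be constant on $[k,k+1]$. Hence $q_t>q_j$ for all $j\le k$.

For $t'$ in any interval $(l,l+1)$,

$$
|\dot z_{t'}|\le m|\zeta|\sum_{j\le l}\alpha_{lj}q_j^a\le m|\zeta|\,q_{t'}^{a-1}\dot q_{t'} .
$$

Integrating, we obtain $|z_t-z_j|\le m\sqrt{1+h^2}\,(q_t^a-q_j^a)$ for $j\le k$. Fix such a $j$, and set $c=z_j/z_t$ and $r=(q_j/q_t)^a\in(0,1)$. Since $|z_t|=mq_t^a$,

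$$
|c|\le r,\qquad |1-c|^2\le(1+h^2)(1-r)^2 .
$$

The first inequality gives $\operatorname{Re}(1-c)\ge1-r$, and the second then gives $|\operatorname{Im}c|\le h(1-r)$. Thus $|\operatorname{Im}c|=hrp$ with $p\ge0$ and $1+p\le1/r$. Moreover,

$$
\operatorname{Re}c\le r\sqrt{1-h^2p^2}\le r(1-h^2p^2/2).
$$

Using $p-p^2/2\le\log(1+p)$, we find

$$
\begin{aligned}
\frac{\operatorname{Re}(\zeta c)}a
&\le\operatorname{Re}c+h|\operatorname{Im}c|
\le r\big(1+h^2(p-p^2/2)\big)\\
&\le r\big(1+h^2\log(1/r)\big)
<r^{1-h^2}\le r^{1/a}=\frac{q_j}{q_t}.
\end{aligned}
$$

The left derivative of $\log(|z_t|/q_t^a)$ at the maximizer is therefore

$$
\sum_{j\le k}\alpha_{kj}\Big(\operatorname{Re}\frac{\zeta z_j}{z_t}-a\frac{q_j}{q_t}\Big)<0,
$$

which contradicts maximality. ∎

### 3.2. Coefficients with a given budget

Put $\eta(r)=\nu r+\Lambda r^2$.

**Lemma 3.2.** *Let $\lambda$ have budget $(\nu,\Lambda)$, and let $Q_k$ be formed from the coefficients $\alpha_{kj}$ in (2.4). Then, for $k\le N$, $\varepsilon>0$ and $\zeta\in\mathcal E$,*

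$$
|P_k(\varepsilon\zeta)-Q_k(\varepsilon\zeta)|\le\big(e^{\eta(\varepsilon|\zeta|)}-1\big)\,Q_k(\varepsilon)^{\operatorname{Re}\zeta}.
$$

*Proof.* Insert (2.4) into (2.5) and use $P_l-P_{l-1}=w\sum_j\lambda_{l-1,j}P_j$. This gives

$$
P_{k+1}=P_k+w\sum_{j\le k}\alpha_{kj}P_j+\sum_{j\le k}E_{kj}P_j,\qquad
E_{kj}(w)=-\beta_{kj}w+w^2\sum_{l=j+1}^k\gamma_{kl}\lambda_{l-1,j}.
$$

The numbers $e_k=\sum_j|E_{kj}(\varepsilon\zeta)|$ satisfy $\sum_ke_k\le\eta(\varepsilon|\zeta|)$.

Let $Q_{l,k}$ be the solution of the nonnegative recursion started at time $l$:

$$
Q_{l,l}=1,\qquad Q_{l,k+1}=Q_{l,k}+w\sum_{j=l}^k\alpha_{kj}Q_{l,j}.
$$

By linearity,

$$
P_k=Q_k+\sum_{l<k}Q_{l+1,k}\sum_{j\le l}E_{lj}P_j. \tag{3.1}
$$

Lemma 3.1 applies to every $Q_{l,k}$. Induction on $k$ shows that $Q_l(\varepsilon)Q_{l,k}(\varepsilon)\le Q_k(\varepsilon)$, because the recursion for $Q_k$ contains additional nonnegative terms. Since $Q_j(\varepsilon)$ is nondecreasing in $j$, it follows that

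$$
Q_j(\varepsilon)\,Q_{l+1,k}(\varepsilon)\le Q_k(\varepsilon)\qquad(j\le l<k). \tag{3.2}
$$

Let $a=\operatorname{Re}\zeta$ and $\pi_k=\prod_{l<k}(1+e_l)$. Assume that $|P_j(\varepsilon\zeta)|\le\pi_jQ_j(\varepsilon)^a$ for all $j<k$, which holds for $j=0$. Then (3.1), (3.2) and Lemma 3.1 give

$$
|P_k(\varepsilon\zeta)-Q_k(\varepsilon\zeta)|\le Q_k(\varepsilon)^a\sum_{l<k}e_l\pi_l=(\pi_k-1)\,Q_k(\varepsilon)^a .
$$

By Lemma 3.1, the assumption then holds for $j=k$ as well. Finally, $\pi_k\le e^{\eta(\varepsilon|\zeta|)}$. ∎

### 3.3. The logarithmic inequality

Consider the probability measure

$$
\omega(d\xi)=\frac6\pi\,\frac{d\xi}{(1+\xi^2)(4+\xi^2)}
$$

on $\mathbb R$. It equals twice the Cauchy law of scale 1 minus the Cauchy law of scale 2, and $\int(1+\xi^2)\,d\omega=3$. Hence

$$
\int\log|\xi|\,d\omega=-\log2,\qquad \int\xi^2\,d\omega=2. \tag{3.3}
$$

**Theorem 3.3.** *Let $\lambda$ have budget $(\nu,\Lambda)$, and let $\varepsilon>0$ satisfy $\eta(\varepsilon)\le1/8$. Then*

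$$
\int\log|P_k(\mathrm i\varepsilon\xi)|\,\omega(d\xi)\ge-8\eta(\varepsilon)\qquad(k\le N).
$$

*In particular, if $\lambda\ge0$, the integral is nonnegative for every $\varepsilon>0$.*

*Proof.* Write $\eta=\eta(\varepsilon)$. Define the entire function

$$
\varphi(z)=P_k(\varepsilon\zeta)\,Q_k(\varepsilon)^{-\zeta},\qquad\zeta=2\sin z .
$$

On the strip $0\le\operatorname{Re}z\le\pi/3$ we have $\operatorname{Re}\zeta\ge0$. Since $Q_k(\varepsilon)\ge1$, it follows that $\log|\varphi(z)|\le C(1+|\operatorname{Im}z|)$ there. By the Phragmén–Lindelöf principle, this subharmonic function is bounded above by the Poisson integral of its boundary values. At the midpoint of the strip, this reads

$$
2\log|\varphi(\pi/6)|\le\int_{\mathbb R}\Big(\log|\varphi(\mathrm iv)|+\log|\varphi(\pi/3+\mathrm iv)|\Big)\frac{3\,dv}{\pi\cosh3v}. \tag{3.4}
$$

Substitute $\xi=2\sinh v$. Since $\cosh3v=(1+\xi^2)\cosh v$ and $4\cosh^2v=4+\xi^2$, the measure in (3.4) becomes $\omega$. We estimate the three terms in turn.

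On the left edge, $\zeta=\mathrm i\xi$ and $|\varphi|=|P_k(\mathrm i\varepsilon\xi)|$.

On the right edge, $\zeta=\sqrt3\cosh v+\mathrm i\sinh v$. This point belongs to $\mathcal E$, because $3\cosh^2v-\sqrt3\cosh v\ge\cosh^2v$. Also $|\zeta|^2=3+\xi^2$. Lemmas 3.1 and 3.2 give

$$
\log|\varphi|\le\eta(\varepsilon|\zeta|)\le(3+\xi^2)\,\eta,
$$

and the last expression has integral $5\eta$ by (3.3).

At the midpoint, $\zeta=1$, and Lemma 3.2 gives $|\varphi(\pi/6)|\ge2-e^\eta$. For $0\le\eta\le1/8$ we have $2\log(2-e^\eta)\ge-3\eta$, by concavity and the values at the endpoints.

Substituting these estimates into (3.4) proves the theorem. ∎

### 3.4. Passing to the spectrum of the prediction step

The eigenvalues of $-D$ lie on a curve that only touches the imaginary axis, so we must move the inequality to that curve.

Let $\Gamma$ be a circle in the closed left half-plane or a compact simple analytic arc. Let $G$ be the Green function, with pole at infinity, of the unbounded component of its complement. We extend $G$ by zero to $\Gamma$. The potential theory used below can be found in [20, Chapter 4].

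**Lemma 3.4.** *Suppose that $G(\mathrm i\xi)\le b+K\xi^2$ for all real $\xi$, and that $\eta(\varepsilon)\le1/8$. There is a probability measure $\mu$ on $\Gamma$, with at most $(N+2)^2$ atoms, such that every array with budget $(\nu,\Lambda)$ satisfies*

$$
\Big(\int|wP_k(w)|^2\,d\mu\Big)^{1/2}\ge\frac\varepsilon2\exp\Big(-(N+1)(b+2K\varepsilon^2)-8\eta(\varepsilon)\Big)\qquad(k\le N).
$$

*Proof.* Let $h_z$ be harmonic measure on $\Gamma$ seen from the exterior point $z$, with $h_z=\delta_z$ for $z\in\Gamma$. If $p\ne0$ is a polynomial of degree at most $N+1$, then $\log|p|-(N+1)G$ is subharmonic and bounded above in the exterior domain. Therefore

$$
\log|p(z)|\le(N+1)G(z)+\int\log|p|\,dh_z .
$$

Define $\mu_0=\int h_{\mathrm i\varepsilon\xi}\,\omega(d\xi)$, which does not depend on $\lambda$. Take $p=wP_k$ and $z=\mathrm i\varepsilon\xi$, and integrate against $\omega$. Theorem 3.3 and (3.3) yield

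$$
\int\log|wP_k|\,d\mu_0\ge\log\frac\varepsilon2-8\eta(\varepsilon)-(N+1)(b+2K\varepsilon^2).
$$

Jensen's inequality gives the asserted bound for $\mu_0$.

The integral $\int|p|^2d\mu_0$ depends only on the mean of the Hermitian matrix $(w^j\bar w^l)_{0\le j,l\le N+1}$. As $w$ ranges over $\Gamma$, these matrices form a compact subset of a real affine space of dimension $(N+2)^2-1$. By Carathéodory's theorem, a probability measure with at most $(N+2)^2$ atoms has the same mean. ∎

## 4. The proximal point setting

Throughout this section, $d^k=u^k-Ju^k$ and

$$
\ell_N=10\sqrt{N+1}+44\,\nu+14\sqrt\Lambda .
$$

### 4.1. The lower bound

The case $q=1$ of the next theorem contains (1.4). The case $q<1$ is needed in section 4.3.

**Theorem 4.1.** *Let $N\ge1$, $\nu,\Lambda\ge0$ and $0<q\le1$. There are an orthogonal matrix $U$ of order at most $2(N+2)^2$ and a unit vector $u^0$ with the following property. For $J=(I+qU)/2$, which fixes $u^*=0$, every sequence (1.3) with budget $(\nu,\Lambda)$ satisfies*

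$$
\|d^k\|\ge\frac{q^{N+1}}{\ell_N}\qquad(0\le k\le N).
$$

*Proof.* Take $\Gamma=\{w:|1+2w|=q\}$. Then $G(w)=\log(|1+2w|/q)$, so $G(\mathrm i\xi)\le\log(1/q)+2\xi^2$. Choose

$$
1/\varepsilon=\sqrt{8(N+1)}+8\nu+4\sqrt\Lambda .
$$

Let $t_1,t_2,t_3$ be these three summands multiplied by $\varepsilon$. They sum to one, and $\eta(\varepsilon)=t_2/8+t_3^2/16\le1/8$.

Let $\mu=\sum_{l=1}^m\mu_l\delta_{w_l}$ be given by Lemma 3.4. On $\mathbb C^m=\mathbb R^{2m}$ put

$$
U=\operatorname{diag}\big((1+2w_l)/q\big),\qquad u^0=(\sqrt{\mu_l})_l .
$$

Then $J-I=\operatorname{diag}(w_l)$, and consequently

$$
\|d^k\|=\Big(\int|wP_k|^2d\mu\Big)^{1/2}\ge q^{N+1}\,\frac\varepsilon2\,\exp\big(-t_1^2/2-t_2-t_3^2/2\big).
$$

By $t_j^2\le t_j$ and convexity of the exponential,

$$
\exp(t_1^2/2+t_2+t_3^2/2)\le\sqrt e\,(t_1+t_3)+e\,t_2 .
$$

It remains to observe that

$$
\frac2\varepsilon\big(\sqrt e\,(t_1+t_3)+e\,t_2\big)=\sqrt{32e(N+1)}+16e\,\nu+8\sqrt{e\Lambda}\le\ell_N .\qquad∎
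$$

### 4.2. Sharpness

Known methods attain the bound at every budget in the relevant range.

**Theorem 4.2.** *Let $\nu\le N$ and $\Lambda\le N^2$, and put $m=\max\{\sqrt{N+1},\nu,\sqrt\Lambda\}$. There is an array with budget $(\nu,\Lambda)$ such that $\|d^N\|\le\|u^0-u^*\|/m$ for every firmly nonexpansive $J$ and every fixed point $u^*$. Consequently, the optimal worst-case value of $\|d^N\|/\|u^0-u^*\|$ under this budget, with the worst case taken over all dimensions, lies between $1/(68m)$ and $1/m$.*

*Proof.* The lower bound is Theorem 4.1, since $\ell_N\le68m$. If $m=\sqrt{N+1}$, the upper bound is (2.2).

Otherwise, take $n=\lfloor m\rfloor\le N$ Halpern steps and then stop moving. By (2.3), the residual is at most $\|u^0-u^*\|/m$. To check the budget, note that Halpern's iteration satisfies $(k+1)(u^0-u^k)=2\sum_{j<k}(j+1)d^j$. Its coefficients are therefore

$$
\lambda_{kk}=\frac{2(k+1)}{k+2},\qquad\lambda_{kj}=-\frac{2(j+1)}{(k+1)(k+2)}\quad(j<k).
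$$

Row $k$ has sum $1$, its negative entries have total size $k/(k+2)$, and $s_k<3$. Thus the array has budget $(n,0)$, which settles the case $m=\nu$.

For the case $m=\sqrt\Lambda$, use summation by parts:

$$
\sum_{j\le k}\lambda_{kj}z_j=\Big(\sum_{j\le k}\lambda_{kj}\Big)z_k-\sum_{l=1}^k\Big(\sum_{j<l}\lambda_{kj}\Big)(z_l-z_{l-1}). \tag{4.1}
$$

This is (2.4) with $\beta=0$ and $\gamma_{kl}=l(l+1)/((k+1)(k+2))$. Since $\sum_l\gamma_{kl}=k/3$, we get $\sum_{k,l}|\gamma_{kl}|s_{l-1}\le n^2/2\le\Lambda$. ∎

*Remark 4.3.* Suppose that a correction rule guarantees $\|d^N\|\le\delta\|u^0-u^*\|$ with $\delta\le1/(20\sqrt{N+1})$, and that its backward steps never exceed $\nu$ in total. Then (1.4) forces $\nu\ge1/(88\delta)$. Halpern's iteration reaches the same accuracy with $\nu\le1/\delta$. Budgets beyond the range of Theorem 4.2 cannot improve the order, by the lower bound $1/(N+1)$ of [18].

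### 4.3. Arbitrary postprocessing

On a linear problem, an average of the iterates can have a much smaller residual than any single iterate. Over all monotone operators, no final processing of this kind changes the order. See [13, section 7] for a related obstruction to certifying an extrapolated point from past data.

**Theorem 4.4.** *Consider a deterministic method, defined in every dimension, that evaluates $J$ at points $u^0,\dots,u^N$ generated by (1.3) with budget $(\nu,\Lambda)$. Let it return a point $v$ that is an arbitrary function of these evaluations. Then there are a firmly nonexpansive $J$, a fixed point $u^*$ and a starting point $u^0\ne u^*$ such that*

$$
\|v-Jv\|\ge\frac{\|u^0-u^*\|}{12\,\ell_N}.
$$

*Proof.* Put $n=N+1$, $\ell=\ell_N$ and $q^2=1-1/(2n)$, so that $q^{2n}\ge1/2$. Apply Theorem 4.1 with horizon $2N+1$ to obtain $U$ and $u^0$, and let $J_0=(I+qU)/2$.

Add one coordinate, and run the method from $(u^0,0)$ on $J=(I+S)/2$, where $S(u,t)=(qUu,0)$. All iterates have the form $(u^j,0)$. Write the output as $v=(v',t)$, and set $\varrho=\min_{j\le N}\|v'-u^j\|$.

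*Case 1: $\varrho\le\sqrt n/(4\ell)$.* Continuing from any $u^j$ with $N$ PPA steps does not increase the budget. Since $\ell_{2N+1}\le\sqrt2\,\ell$, Theorem 4.1 gives

$$
\|(I-J_0)J_0^Nu^j\|\ge\frac1{2\sqrt2\,\ell}.
$$

By (2.2), the matrix $(I-J_0)J_0^N$ has norm at most $1/\sqrt n$. Also $\|J_0\|\le1$. Hence

$$
\|v-Jv\|\ge\|(I-J_0)J_0^Nv'\|\ge\frac1{2\sqrt2\,\ell}-\frac1{4\ell}>\frac1{12\ell},
$$

and we take $u^*=0$.

*Case 2: $\varrho>\sqrt n/(4\ell)$.* Choose $\delta=\pm1/(8\sqrt2\,\ell)$ with $\delta t\le0$. Then $4\delta^2\le(1-q^2)\varrho^2$. Define $S'$ on a finite set by

$$
S'(u^j,0)=(qUu^j,0),\qquad S'(v',t)=(qUv',2\delta),\qquad S'(0,\delta)=(0,\delta).
$$

This map is nonexpansive. For two iterates this is clear. For the other pairs it follows from

$$
\begin{aligned}
q^2\|v'-u^j\|^2+4\delta^2&\le\|v'-u^j\|^2+t^2,\\
q^2\|u^j\|^2+\delta^2&\le\|u^j\|^2+\delta^2,\\
q^2\|v'\|^2+\delta^2&\le\|v'\|^2+(t-\delta)^2 .
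\end{aligned}
$$

Kirszbraun's theorem extends $S'$ to a nonexpansive map of the whole space. On $J'=(I+S')/2$ the method receives the same data and returns the same $v$. The last coordinate of $v-J'v$ is $t/2-\delta$, whose modulus is at least $|\delta|$. The fixed point $(0,\delta)$ is at distance $\sqrt{1+\delta^2}$ from the starting point. Since $\ell\ge10$, we have $|\delta|/\sqrt{1+\delta^2}>1/(12\ell)$. ∎

## 5. The saddle-point problem with arbitrary parameters

For $\theta\ne1$ the matrix $M$ is not symmetric, and section 4 does not apply. Lemma 3.4, however, needs only the behavior of the prediction step at small singular values of $A$.

**Theorem 5.1.** *Fix $\tau,\sigma,L>0$ and $\theta,\kappa\in\mathbb R$ with $\kappa^2\tau\sigma L^2<1$. There is $c>0$, depending only on these parameters, with the following property. For all $N\ge1$ and $\nu,\Lambda\ge0$, there are a diagonal matrix $A$ with $\|A\|=L$ and a point $u^0\ne0$ such that, on the problem $\min_y\max_xy^TAx$ with saddle point $u^*=0$, every sequence (1.2)–(1.3) with budget $(\nu,\Lambda)$ satisfies*

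$$
\min\big\{\|d^k\|,\ \|T(u^k)\|\big\}\ge\frac{c\,\|u^0-u^*\|}{\sqrt{N+1}+\nu+\sqrt\Lambda}\qquad(0\le k\le N).
$$

*The same conclusion holds if (1.2) is replaced by $d^k=T(u^k)$.*

*Proof.* The substitution $x=\sqrt\tau\,x'$, $y=\sqrt\sigma\,y'$ preserves the coefficients $\lambda_{kj}$ and changes norms by fixed factors. We may thus assume $\tau=\sigma=1$.

For diagonal $A$, the iteration splits into two-dimensional blocks. On a block with diagonal entry $t$, we have $T(u)=tZu$ and $\tilde u=B(t)u$, where

$$
Z=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
B(t)=\begin{pmatrix}1&t\\-t&1-(1+\theta)t^2\end{pmatrix}.
$$

By (2.1), $d=-tC(t)u$ with

$$
C(t)=-\begin{pmatrix}1&\kappa t\\\kappa t&1\end{pmatrix}^{-1}ZB(t).
$$

For the variant $d=T(u)$, omit the rescaling and take $C(t)=-Z$.

The matrix $C(0)=-Z$ has the simple eigenvalue $\mathrm i$. Near $t=0$, therefore, $C(t)$ has an analytic eigenvalue $\chi(t)$ with $\chi(0)=\mathrm i$, and a continuous unit left eigenvector $v(t)$ with $|v(0)^*e_1|=1/\sqrt2$. Put $w(t)=t\chi(t)$. Choose $0<t_0\le L$ such that, on $[-t_0,t_0]$,

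$$
\operatorname{Im}w'(t)\ge\tfrac12,\qquad|\chi(t)|\le2,\qquad|v(t)^*e_1|\ge\tfrac12 .
$$

Then $\Gamma=w([-t_0,t_0])$ is a simple analytic arc, and $0$ is an interior point of this arc.

The Green function $G$ vanishes on $\Gamma$. By Schwarz reflection, it extends harmonically across $\Gamma$ near $0$ from either side. Hence $G(z)=O(\operatorname{dist}(z,\Gamma))$ near $0$. Furthermore,

$$
\operatorname{dist}(\mathrm i\xi,\Gamma)\le|w(\xi)-\mathrm i\xi|=O(\xi^2).
$$

Since $G$ is continuous and grows logarithmically, there is a constant $K$ with $G(\mathrm i\xi)\le K\xi^2$ for all real $\xi$. It depends only on the fixed parameters.

Take $1/\varepsilon=8(\sqrt{N+1}+\nu+\sqrt\Lambda)$, so that $\eta(\varepsilon)\le1/8$. Lemma 3.4 gives a measure $\mu=\sum_l\mu_l\delta_{w(t_l)}$ with

$$
\Big(\int|wP_k|^2d\mu\Big)^{1/2}\ge\frac\varepsilon2\,e^{-1-K/32}. \tag{5.1}
$$

Let $A$ have diagonal entries $t_l$, and start block $l$ at $\sqrt{\mu_l}\,e_1$. Add one block with entry $L$ and starting value zero, where it remains. Then $\|A\|=L$ and $\|u^0\|=1$.

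Write $w_l=w(t_l)$. Multiplying $u^k_l$ and $d^k_l$ by $v(t_l)^*$ shows that

$$
\|d^k_l\|\ge\tfrac12\sqrt{\mu_l}\,|w_lP_k(w_l)|,\qquad
\|T(u^k)_l\|=|t_l|\,\|u^k_l\|\ge\tfrac14\sqrt{\mu_l}\,|w_lP_k(w_l)| .
$$

Squaring, summing over $l$ and applying (5.1) completes the proof. ∎

*Remark 5.2.* For $\theta=\kappa=1$, the upper bound of Theorem 4.2 applies to (1.1) in the $M$-norm. For fixed $\tau,\sigma,L$ with $\tau\sigma L^2<1$, and for $\nu\le N$ and $\Lambda\le N^2$, the optimal worst-case residual on problems (1.1) with $\|A\|\le L$ therefore has exact order

$$
\frac{R}{\sqrt N+\nu+\sqrt\Lambda}.
$$

*Remark 5.3.* On the problem in Theorem 5.1,

$$
\max_{\|x\|\le R}\Phi(x,y^k)-\min_{\|y\|\le R}\Phi(x^k,y)=R\big(\|A^Ty^k\|+\|Ax^k\|\big)\ge R\,\|T(u^k)\| .
$$

The theorem thus also bounds the restricted duality gap of the iterates from below. It makes no claim about the gap of their average, which can be $O(1/N)$ [4].

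## 6. Consequences for particular correction steps

### 6.1. Inertia and long steps

Starting from $v^0=u^0$, consider the general relaxed inertial method

$$
v^{k+1}=u^k-\rho_kd^k,\qquad u^{k+1}=v^{k+1}+\sum_{j\le k}a_{kj}(v^{j+1}-v^j). \tag{6.1}
$$

**Corollary 6.1.** *If all $\rho_k$ and $a_{kj}$ are nonnegative, then (6.1) has budget $(0,0)$. However these numbers are chosen, its worst-case residual is at least $R/(10\sqrt{N+1})$ in the proximal point setting, and $\Omega(R/\sqrt N)$ on (1.1) with fixed prediction parameters.*

*Proof.* Let $\mathcal K_k$ be the convex cone generated by $d^0,\dots,d^k$, with $\mathcal K_{-1}=\{0\}$. Assume that $v^j-u^j\in\mathcal K_{j-1}$ for all $j\le k$. Then

$$
v^j-v^{j+1}=(v^j-u^j)+\rho_jd^j\in\mathcal K_j\qquad(j\le k),
$$

and hence $v^{k+1}-u^{k+1}\in\mathcal K_k$. This continues the induction and shows that

$$
u^k-u^{k+1}=\rho_kd^k+(v^{k+1}-u^{k+1})\in\mathcal K_k .\qquad∎
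$$

The corollary covers Nesterov-type and multistep inertia, adaptive resetting of the inertia to zero, and every schedule or line search for nonnegative $\rho_k$, including $\rho_k>2$.

### 6.2. Contraction methods

By (2.1) and monotonicity, every solution lies in

$$
C_k=\{z:\ \langle d^j,\tilde u^j-z\rangle_W\ge0\ \text{ for all }j\le k\}.
$$

Monotonicity alone gives no further information. Indeed, for $z\in C_k$, the pair $(z,0)$ together with the pairs $(\tilde u^j,Wd^j)$ forms a monotone set.

**Corollary 6.2.** *Suppose that $C_k\ne\emptyset$ and $\|u^{k+1}-z\|_W\le\|u^k-z\|_W$ for all $z\in C_k$ and all $k<N$. Then the sequence has the form (1.3) with budget $(0,0)$.*

*Proof.* Let $\langle d^j,h\rangle_W\le0$ for all $j\le k$, and take $z\in C_k$. Then $z+th\in C_k$ for all $t\ge0$. Letting $t\to\infty$ in the squared distance inequality gives $\langle u^k-u^{k+1},h\rangle_W\le0$. By Farkas' lemma, $u^k-u^{k+1}\in\mathcal K_k$. ∎

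The contraction corrections of [12], and any refinement justified by these half-spaces, thus lie at the zero-budget end of the trade-off.

### 6.3. Extragradient-type terms

Some methods take backward steps of total size proportional to $N$ and still do not accelerate. The parameter $\Lambda$ accounts for this.

**Corollary 6.3.** *Let $s,m\ge1$. Suppose that every row of $\lambda$ has a nonnegative sum, that $s_k\le s$, and that $\lambda_{kj}=0$ for $j<k-m$. Then $\lambda$ has budget $(0,s^2mN)$. In the settings of Theorems 4.1 and 5.1, the worst-case residual is therefore $\Omega(R/(s\sqrt{mN}))$.*

*Proof.* Use (4.1). Each row has at most $m$ nonzero coefficients $\gamma_{kl}$, and each of them has modulus at most $s$. ∎

With $d^k=T(u^k)$ and $m=1$, this includes the extragradient and optimistic gradient methods with bounded, adaptively chosen step sizes, provided their row sums are nonnegative.

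## 7. Conclusions

For a fixed prediction step and scalar corrections, the signs of the correction coefficients limit the attainable worst-case rate. Nonnegative coefficients cannot improve the order $1/\sqrt N$, whatever their size, memory or adaptivity. In the proximal point setting, backward steps of total size $\nu\le N$ give exactly the order $1/(\sqrt N+\nu)$. In this respect saddle-point problems differ from convex minimization, where nonnegative inertia is enough for acceleration.

The hard problems depend on the horizon and the budget, and their dimension grows with $N$. The results do not cover prediction parameters that vary with $k$, or corrections that use different coefficients for the primal and dual variables. Whether an analogue of Theorem 3.3 holds for such schemes is not addressed here.
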